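# Critical Broadcast Speeds for Swarms with Dense Incomplete Visibility Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ planar agents with visibility range $R$ that follow a linear gathering rule, while an arbitrary, changing set of leaders adds a broadcast velocity $u$. Segall and Bruckstein showed that, with uniform influence, a complete visibility graph is preserved when $|u|\le nR$. We determine how far this extends when each agent initially misses at most $h$ others. For $h\ge2$ and $n\ge3h-1$, the exact limit for never losing a link is $(n-3h+2)R$. A nearly exact counterpart holds for scaled influence.

Connectedness has a different limit. With uniform influence, even $h\ge2$ and $n\ge5h$, any constant speed above $(n-\frac52h+1)R$ can set off an avalanche of link losses that splits the swarm. Conversely, if $h/n$ is small in terms of $\varepsilon$, speeds up to $(n-(\frac52+\varepsilon)h)R$ keep the graph connected and make it complete, provided the broadcast direction is held for an initial time $\frac4n\ln\frac nh$. Thus the constant $5/2$ is optimal.

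## 1 Introduction

In the model of Segall and Bruckstein [1], a controller steers a swarm by broadcasting a velocity that only some agents detect. These agents drag the others along, and too strong a signal tears the swarm apart. The controller knows neither the leaders nor the current visibility graph. Speed limits that need no such knowledge were obtained in [1] for complete graphs, and the incomplete case was left open.

We give limits that depend only on the number of agents and the minimum degree of the initial graph, together with examples showing how far they can be raised. For a large swarm with a nearly complete graph, uniform influence and a fixed broadcast direction, each missing neighbor costs $3R$ of speed if all links must survive, and $\frac52R$ if the swarm need only stay connected. The second constant comes from a planar effect: on a line, $2R$ is enough.

### 1.1 Statement of problem

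The agents have positions $p_x(t)\in\mathbb R^2$, and $r_{xy}=|p_y-p_x|$. Two agents are *linked* if $r_{xy}<R$ and *separated* if $r_{xy}>R$. The links form the visibility graph. A link is *lost* when its length reaches $R$.

Let $H_x^0$ be the set of other agents not linked to $x$ at time $0$. The swarm has *deficiency at most $h$* if $|H_x^0|\le h$ for every $x$. We ask which speeds preserve all links, and which preserve connectedness, for every such swarm and every choice of leaders.

### 1.2 The dynamics of the agents

Agent $x$, with neighborhood $N_x$, moves according to

$$\dot p_x=\sigma_x\sum_{k\in N_x}(p_k-p_x)+b_x(t)\,u(t).\tag{1}$$

Here $b_x\in\{0,1\}$ indicates the leaders. The influence is *uniform* if $\sigma_x=1$ and *scaled* if $\sigma_x=1/|N_x|$. The gathering term of an isolated agent is zero. The functions $b_x$ and $u$ are measurable and bounded, so our guarantees cover every realization of a random choice of leaders.

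Since (1) is discontinuous, we use Krasovskii solutions. A graph is *admissible* if it contains all linked pairs and no separated pair. A solution is a Lipschitz path whose velocity is, almost everywhere, a convex combination of the right-hand sides given by admissible graphs. Such solutions exist [2], and they include the ordinary solutions under either convention at distance $R$. All results, including the examples, hold for every solution.

Differential inequalities are meant almost everywhere, and it suffices to check them for each admissible graph. We also use that the $k$-th largest of finitely many Lipschitz functions has, almost everywhere, the derivative of any function attaining it.

For an admissible graph, let $H_x$ be the set of other agents not adjacent to $x$. With uniform influence, $d=p_y-p_x$ satisfies

$$\dot d=-nd+(b_y-b_x)u+\sum_{k\in H_x}(p_k-p_x)+\sum_{l\in H_y}(p_y-p_l).\tag{2}$$

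In lemmas, examples and proofs we take $R=1$.

### 1.3 Literature survey and contribution

1. **Broadcast control.** Complete graphs are preserved if $|u|\le nR$ with uniform influence, or $|u|\le\frac n{n-1}R$ with scaled influence [1, §4.1]. For incomplete graphs, [1, §4.2] gives a condition on the common neighbors of each link. For deficiency $h$ it guarantees the speed $(n-4h-4)R$ with uniform influence, and no general scaled analogue is obtained there. Section 2 refines this link-by-link method. It replaces $4$ by the optimal constant $3$ and covers both influence models.

2. **Bounded confidence dynamics.** For $u=0$, (1) is the continuous-time Hegselmann–Krause model [3]. Yang, Dimarogonas and Hu give sufficient conditions for consensus in terms of common neighbors [4], and also treat external inputs [5]. Sections 3 and 4 differ from common-neighbor arguments in that they allow links to be lost and determine when the losses stop. We know of no earlier sharp result of this kind.

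3. **Rules designed to keep links.** Connectedness can be enforced by changing the local rule [6, 7]. We leave rule (1) unchanged.

4. **Degree conditions.** Minimum degree conditions for synchronization are known for Kuramoto oscillators [8], where the graph is fixed. In our avalanche, a pair joins the complement of the visibility graph once its degree sum there is large enough. This is the closure rule of Bondy and Chvátal [9]. The difficulty is to realize it by a motion in the plane.

### 1.4 Paper outline

Section 2 treats the preservation of all links. Section 3 constructs the avalanche, using coordinates given in Appendix A. Section 4 proves the matching condition for connectedness. Section 5 lists what remains open.

## 2 Conditions for never losing friends

If $n\ge2h+1$, two agents that are not initially linked have a common initial neighbor. Let $\rho(t)$ be the largest current length of an initial link, and let $D(t)$ be the diameter of the swarm. Then $D\le2\rho$ and $\rho(0)<1$. As long as $\rho<1$, we have $H_x\subseteq H_x^0$.

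### 2.1 Uniform influence

**Theorem 1.** *Let the influence be uniform and the deficiency at most $h$, where $h\ge2$ and $n\ge3h-1$. If $|u(t)|\le(n-3h+2)R$ for all $t$, no link is ever lost. If also $\sup|u|<(n-2h)R$, which is automatic for $h\ge3$, the graph becomes complete in finite time.*

*Proof.* Suppose $0<\rho<1$, and let the initial link $xy$ have length $\rho$. Let $\xi$ be the coordinate along it, with $\xi_x=0$ and $\xi_y=\rho$. Form the lists

$$\alpha_k=\xi_k\quad(k\in H_x),\qquad \alpha'_l=\rho-\xi_l\quad(l\in H_y),$$

and pad each with zeros to length $h$. Every entry is at most $2\rho$, and every sum $\alpha+\alpha'$ is at most $3\rho$.

We claim that $\min\alpha+\max\alpha'\le2\rho$. This is clear if the first list was padded or if $\max\alpha'$ is a padding entry. Otherwise $|H_x|=h$ and the maximum is attained by some $l\in H_y$. Since $y\in H_l^0\setminus H_x$, some $k\in H_x$ lies outside $H_l^0$. This $k$ equals $l$ or is initially linked to $l$, so $\alpha_k+\alpha'_l=\rho+\xi_k-\xi_l\le2\rho$.

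By symmetry, $\max\alpha+\min\alpha'\le2\rho$. The total of both lists is therefore at most $4\rho+3(h-2)\rho$. By (2),

$$\dot\rho\le|u|-(n-3h+2)\rho\le(n-3h+2)(1-\rho).$$

Hence $\rho<1$ forever. Restarting the argument covers links formed later. Finally, (2) applied to a diametral pair gives $\dot D\le|u|-(n-2h)D$, which proves the last assertion. qed

### 2.2 Scaled influence

**Theorem 2.** *Let the influence be scaled and the deficiency at most $h$, where $h\ge1$ and $n\ge3h$. If $|u(t)|\le\frac{n-3h}{n-1-h}R$ for all $t$, no link is ever lost and the graph becomes complete in finite time.*

*Proof.* Put $g=n-1-h$ and suppose $\rho<1$. For a pair at distance $r>0$, choose the coordinate with $\xi_x=0$ and $\xi_y=r$, and let $\Sigma=\sum_k\xi_k$.

The mean of $\xi$ over $N_y$ is at most the mean of the $g$ largest values among agents other than $y$. It is thus at most $(\Sigma-r-h\min\xi)/g$. Likewise, the mean over $N_x$ is at least $(\Sigma-h\max\xi)/g$. Therefore

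$$\dot r\le|u|-\frac{(n-h)r-hD}{g}.$$

This gives $\dot\rho\le|u|-(n-3h)\rho/g$ and $\dot D\le|u|-(n-2h)D/g$. We conclude as in Theorem 1. qed

### 2.3 Sharpness

**Theorem 3.** *Let $h\ge2$ and $n\ge3h-1$. Suppose $U>(n-3h+2)R$ with uniform influence, or $U>\frac{n-3h+2}{n-1-h}R$ with scaled influence. Then some swarm of deficiency $h$, with one leader and a constant control of magnitude $U$, loses a link.*

*Proof.* For small $\epsilon>0$, place

- $x$ at $(1-\epsilon)(-\frac12,\frac{\sqrt3}2)$ and $y$ at $(1-\epsilon)(\frac12,\frac{\sqrt3}2)$;
- a set $B$ of $h-1$ agents at $(-1+\epsilon,0)$ and a set $T$ of $h-1$ agents at $(1-\epsilon,0)$;
- one agent $z$ at $(0,-\sqrt\epsilon)$, and all others at the origin.

The unlinked pairs are those of $B\times T$, $\{x\}\times T$ and $B\times\{y\}$, together with $xz$ and $yz$. So the deficiency is $h$. Let $y$ lead, with $u=(U,0)$.

If no link is lost, the graph is unchanged for a time of order $\sqrt\epsilon$. During this time each sum in (2) has horizontal component $\frac32(h-1)+\frac12+o(1)$. With uniform influence, $\dot r_{xy}=U-(n-3h+2)+o(1)$. With scaled influence, $x$ and $y$ both have degree $n-1-h$, so $\dot r_{xy}=U-\frac{n-3h+2}{n-1-h}+o(1)$. In either case $r_{xy}$ reaches $1$ in time $O(\epsilon)$, a contradiction. qed

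## 3 Disconnection by an avalanche

From now on the influence is uniform.

### 3.1 One dimensional swarms

**Lemma 1.** *Suppose the agents and the control lie on one line, the deficiency is at most $h<n/2$, and $|u|\le n-2h$. Then the swarm stays connected.*

*Proof.* Let $g$ be the distance from the first agent to the $(n-h)$-th, in their current order. Initially $g<1$. While this holds, the first $n-h$ agents are mutually linked, and

$$\dot g\le|u|-(n-h)g+h\le(n-h)(1-g).$$

So $g<1$ forever. The same holds for the last $n-h$ agents, and the two groups overlap. qed

### 3.2 Three clusters in the plane

Divide the agents into sets $B,S,T$. Let $B$ be the leaders, with $u=(-U,0)$ and $U\ge0$. For an agent in $B\cup S$, let $\mu$ count the currently separated pairs of $B\times S$ that contain it.

**Lemma 2.** *Given $n$, $U$ and $\delta>0$, there are $\varrho,t_*>0$ with the following property. Let $B,S,T$ start within $\varrho/8$ of $(0,0)$, $(1,0)$, $(2-\varrho,0)$, respectively. Then up to time $t_*$, all pairs of $B\times T$ are separated and*

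$$\dot r_{xy}\ge U-n+2|T|+\mu(x)+\mu(y)-\delta\qquad(x\in B,\ y\in S).\tag{3}$$

*Proof.* All speeds are at most $n+U$. Until $t_*=\varrho/(8(n+U))$, each agent stays within $\varrho/4$ of its reference point. For small $\varrho$, the sets $B$ and $S\cup T$ then induce complete graphs, and $B\times T$ is separated.

Project (2) on $d$. Up to errors $O(\varrho)$, each agent of $T$ contributes $2$, and each agent of $H_x\cap S$ or $H_y$ contributes $1$. The first two terms give $U-n+O((n+U)\varrho)$. Take $\varrho$ small. qed

**Example (zero input).** Let $n=9k+1$ and $U=0$. Put $2k$ agents of $B$ at each of $(0,\pm\varphi)$, put $k$ agents of $S$ at each of $(1-\varphi^3,\pm\varphi)$, and put $3k+1$ agents of $T$ at $(2-\varrho,0)$. For small $\varphi$, a pair of $B\times S$ is separated exactly when its signs differ. The deficiency is $4k+1$.

While these pairs stay separated, (3) with $\delta=\frac12$ gives $\dot r\ge\frac12$ on all of $B\times S$. This therefore holds until $t_*$. Ordinates stay in $[-\varphi,\varphi]$, so for small $\varphi$ the horizontal gap between $B$ and $S\cup T$ exceeds $1$ at time $t_*$. Each part then stays in its convex hull, and the split is permanent. Taking $k\ge2$ shows that Lemma 1 fails in the plane even without a control.

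### 3.3 The avalanche

**Theorem 4.** *Let the influence be uniform, $h=2m\ge2$, $n\ge5h$ and $U>(n-\frac52h+1)R$. There are a planar swarm of deficiency $h$, a fixed set of leaders and a constant control of magnitude $U$ for which the diameter tends to infinity. In particular, the swarm is disconnected at all large times.*

We use the following clusters. Copies of an agent share its initial position.

- $B$ consists of $x_0,\dots,x_{m-1}$ and $m$ copies of $x_m$.
- $S$ consists of $y_1,\dots,y_{2m-1}$, a set $K$ of $m$ agents, and $n-6m+1$ copies of $y_{2m}$.
- $T$ consists of $m$ agents at $(2-\varrho,0)$.

The next lemma is proved in Appendix A.

**Lemma 3.** *For every large $M$ there are positive scales $\ell_1,\dots,\ell_{2m}$, with $\ell_{j+1}\ge M^2\ell_j$, for which the following holds as $\varphi\to0$. One can place $B$ and $S$ within $O(\varphi)$ of $(0,0)$ and $(1,0)$ so that*

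$$r_{xy}(0)=1+\varphi^2E(x,y)+O(\varphi^4)\qquad(x\in B,\ y\in S),$$

*where $E$ does not depend on $\varphi$ and*

*a) $E(x_i,y_j)\ge M\ell_i/2$ for $1\le j\le i\le m$;*

*b) $E(x_i,y_j)\ge M\ell_{2m-i}/2$ for $i\ge1$ and $m<j\le2m-i$;*

*c) $E(x_0,k)\ge M\ell_{2m}/2$ for $k\in K$;*

*d) all other values are negative, and $E(x_i,y_j)\ge-\ell_j$ if $i=0$ or $i<j\le m$.*

*Proof of Theorem 4.* Each leader initially misses $T$ and exactly $m$ agents of $S$. The other agents miss only leaders. So the deficiency is $2m$.

Apply Lemma 2 with $2\delta=U-(n-5m+1)$. For pairs of $B\times S$, up to time $t_*$,

$$\mu(x)+\mu(y)\ge3m-1\quad\Longrightarrow\quad\dot r_{xy}\ge\delta.\tag{4}$$

Set $t_0=0$ and $t_j=\sqrt M\,\ell_j\varphi^2$. We choose $M$ large, and then $\varphi$ small enough that, in particular, $t_{2m}<t_*$. Distances change at rate at most $2(n+U)$. Hence the pairs in a), b), c) stay separated until $t_i$, $t_{2m-i}$, $t_{2m}$, respectively. We call these pairs, up to those times, the *scaffold*.

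We use two consequences of (4).

- *Persistence.* Suppose a family of separated pairs, together with pairs known to stay separated, gives each of its members a sum of at least $3m-1$. Then the family stays separated, since no member can be the first to return to length $1$.
- *Breaking.* Suppose a pair with $E\ge-\ell_j$ has sum at least $3m-1$ throughout $[\tau,t_j]$. At time $\tau$ its length is at least $1-2\ell_j\varphi^2-2(n+U)\tau$. It is thus separated from time $C(\tau+\ell_j\varphi^2)$ until $t_j$, where $C$ depends only on $n$ and $U$.

Since $t_{j-1}\le\ell_j\varphi^2$, for large $M$ any $m$ successive breakings fit inside $[t_{j-1},t_j]$.

**First stage.** We show by induction on $j\le m$ that $B\times\{y_1,\dots,y_j\}$ is separated at time $t_j$. Until $t_m$, the scaffold separates $x_i$ from $m-i$ agents of $S\setminus\{y_1,\dots,y_m\}$.

Consider $[t_{j-1},t_j]$. As long as $B\times\{y_1,\dots,y_{j-1}\}$ is separated, each of $y_1,\dots,y_{j-1}$ has $\mu=2m$. Also, every leader has $\mu\ge m$. For $i\ge j$ this follows from the scaffold, and for $i<j$ we have

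$$\mu(x_i)\ge(j-1)+(m-i)\ge m.$$

So this block persists.

The scaffold separates $y_j$ from $2m-j$ leaders. For $i<j$, once $x_0,\dots,x_{i-1}$ are also separated from $y_j$,

$$\mu(x_i)+\mu(y_j)\ge(j-1+m-i)+(2m-j+i)=3m-1.$$

Thus the links from $y_j$ to $x_0,\dots,x_{j-1}$ break in turn, completing the induction. After $t_m$, the block $B\times\{y_1,\dots,y_m\}$ gives its own pairs the sum $3m$, so it persists until $t_*$.

**Second stage.** We show by induction on $j$, for $m<j\le2m$, that $x_0$ is separated from $y_1,\dots,y_j$ at time $t_j$. On $[t_{j-1},t_j]$, the scaffold separates each of $y_{m+1},\dots,y_j$ from the $2m-j$ agents $x_1,\dots,x_{2m-j}$. As long as $x_0$ is separated from $y_{m+1},\dots,y_{j-1}$, counting $K$ gives $\mu(x_0)\ge m+j-1$.

The sum is again at least $3m-1$. So the earlier pairs persist and $x_0y_j$ breaks. For $j=2m$ this applies to every copy of $y_{2m}$.

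**Escape.** At time $t_{2m}$, agent $x_0$ is separated from all of $S$. Since $|S|\ge3m-1$, this persists until $t_*$.

Let $g$ be the least abscissa in $S\cup T$ minus the abscissa of $x_0$. While $x_0$ is separated from $S\cup T$, its horizontal velocity is at most $-U+h$. A leftmost agent of $S\cup T$ is pulled left only by leaders, so its horizontal velocity is at least $-h$. Hence $\dot g\ge U-2h>0$.

Now $t_{2m}=O(\varphi^2)$ and $g(t_{2m})=1-O(\varphi)$, while $t_*$ does not depend on $\varphi$. For small $\varphi$ we get $g(t_*)>1$. This inequality keeps $x_0$ separated from $S\cup T$, so $g$ grows without bound. qed

## 4 Conditions for remaining connected

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let the influence be uniform, $0<\varepsilon\le\frac12$, and the deficiency at most $h$, where $1\le h\le c_0\varepsilon^4n$. Suppose that*

$$|u(t)|\le\Big(n-\big(\tfrac52+\varepsilon\big)h\Big)R\quad\text{for all }t,$$

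*and that $u(t)$ is parallel to a fixed line for $t\le\frac4n\ln\frac nh$. Then, however the leaders change, the visibility graph is always connected, and it is complete from time $\frac4n\ln\frac nh$ on.*

The proof occupies this section. Links can be lost at these speeds, as Theorem 3 shows. We identify from the initial positions a small family of pairs that contains all early losses, and then show that the missing links are restored.

### 4.1 The load on a pair

Put $\beta=h/n$, $\theta=1/\lceil22/\varepsilon\rceil$ and $\gamma=\theta^2$. Choose $c_0$ so that $\beta\le\gamma^2/200$. For a set of agents write $\|A\|=|A|/h$. Multiply time by $n$, and let $e$ be a unit vector on the fixed line. For $t\le4\ln(1/\beta)$, equation (2) becomes

$$\dot d=-d+we+\beta F,\qquad |w|\le\kappa:=1-(\tfrac52+\varepsilon)\beta,$$

where $hF$ is the total of the two sums in (2). Write $\xi_x=e\cdot p_x$. The *load* on the ordered pair $(x,y)$ is

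$$\Phi(x,y)=e\cdot F=\frac1h\Big[\sum_{k\in H_x}(\xi_k-\xi_x)+\sum_{l\in H_y}(\xi_y-\xi_l)\Big].$$

The estimates of this subsection hold at time $t$ provided that, on $[0,t)$,

$$\text{every agent is linked to all but at most }5h\text{ others}.\tag{5}$$

We verify (5) as we go. It implies that the graph is connected, that all distances are at most $2$, and that $|F|\le20$. Integrating, with $\omega=\exp(-t)$, gives

$$d(t)=\omega\,d(0)+(1-\omega)(\bar we+f),\qquad|\bar w|\le1,\quad|f|\le20\beta.\tag{6}$$

In particular, with $z_x=\xi_x(0)$,

$$\xi_y-\xi_x\le1+\omega(z_y-z_x-1)+20\beta.\tag{7}$$

**Lemma 4.** *If $\xi_y\ge\xi_x$, $r=r_{xy}>0$ and $\Phi(x,y)\le\frac52+11\theta$, then*

$$\dot r\le-(r-1)-\varepsilon\beta/4.\tag{8}$$

*Proof.* Let $\chi=|e-d/r|$, so that $e\cdot d/r=1-\chi^2/2\ge0$. Since $\kappa\ge\frac12$,

$$\dot r\le-r+\kappa-\chi^2/4+\beta\Phi+20\beta\chi\le-r+\kappa+\beta\Phi+400\beta^2.$$

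Now use $11\theta\le\varepsilon/2$ and $400\beta\le\varepsilon/4$. qed

A pair obeying (8) cannot reach length $1$ from below.

Call $(x,y)$ *aligned* if $z_y-z_x>1-\gamma$, and put $\tau=\ln(4/\gamma)$.

**Lemma 5.** *Suppose $r_{xy}\ge1$ and $\xi_y\ge\xi_x$ at a time $t\le\tau$. If $xy$ is an initial link, or if $t=\tau$, then $(x,y)$ is aligned.*

*Proof.* Since $e\cdot d(t)\ge0$, raising $\bar w$ to $1$ in (6) does not shorten $d(t)$. So $r_{xy}\le\lambda+20\beta(1-\omega)$, where $\lambda=|\omega d(0)+(1-\omega)e|$. If the pair is not aligned,

$$\lambda^2\le1-2\gamma\omega(1-\omega)+\omega^2(|d(0)|^2-1).$$

For an initial link this gives $\lambda<1-\gamma\omega(1-\omega)$, with $\omega\ge\gamma/4$. For $t=\tau$ and $|d(0)|\le2$, it gives $\lambda\le1-\gamma^2/8$. In both cases $r_{xy}<1$, a contradiction. qed

Translate so that $\min z=0$, and let $\Delta=\max z\le2$.

If $\Delta\le\frac54$, then until an initial link is lost, (5) holds and (7) gives $\Phi\le\frac52+40\beta$ for every pair. By (8) no link is lost, and the graph is complete after time $\ln(1+4/(\varepsilon\beta))<4\ln(1/\beta)$. We may therefore assume $\Delta>\frac54$.

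### 4.2 A budget for the avalanche

The sets $V^+=\{z>1\}$ and $V^-=\{z<\Delta-1\}$ have at most $h$ members each, since each is missed by an extreme agent. Divide $(1,1+\theta]$ into $1/\theta$ intervals of length $\gamma$. One of them, $(a,a+\gamma]$, contains the $z$-values of at most $\theta h$ agents. Define

$$Z=\{a<z\le a+\gamma\},\qquad T=\{z>a+\gamma\},$$

$$B=\{z\le a+\gamma-1\},\qquad L=\{z\le\tfrac12+3\theta\}.$$

Then $T\cup Z\subseteq V^+$. Every $x\in B$ has $z_x\le\theta$ and $T\subseteq H_x^0$. For an aligned pair $(x,y)$,

$$x\notin B\quad\Longrightarrow\quad y\in T\cup Z.\tag{9}$$

Put $s=\frac1h\sum_{k\in T}(z_k-1)$, so that $s\le\|T\|\le1$. The next lemma produces the constant $5/2$. Its idea is that an agent which misses much of $T$ can miss few other agents.

**Lemma 6.** *There is a set $Y$, disjoint from $T$, such that $\|Y\|<1$,*

$$\|B\|+\|T\|+\|Y\|\le\tfrac52,\tag{10}$$

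*and, for all $y\notin T\cup Y$ and $\omega\in[0,1]$,*

$$1+\|Y\|+\omega s+\frac1h\sum_{l\in L\cap H_y^0}(1-\omega z_l)\le\tfrac52+3\theta.\tag{11}$$

*Proof.* If $s\le\frac12+3\theta$, take $Y=\emptyset$.

Otherwise the left side of (11) increases with $\omega$, so it suffices to treat $\omega=1$. Also $\Delta-1\ge s$, so $L\subseteq V^-$ and $|L|\le h$. Put

$$\eta=1-s,\qquad\alpha=1-\|T\|,\qquad\nu=\|B\|,\qquad q(y)=\frac1h\sum_{l\in L\cap H_y^0}(1-z_l).$$

Note that $0\le\alpha\le\eta<\frac12$.

For $l\in L$, let $n_l=|H_l^0\setminus T|$. Suppose $j$ agents $k\in T$ have $z_k-1>z_l$. They lie in $H_l^0$, so $n_l\le h-j$. Since $hs\le j+(h-j)z_l$, we get $n_l(1-z_l)\le h\eta$. For $l\in B$ we also have $n_l\le h\alpha$. Summing over $l$,

$$\frac1h\sum_{y\notin T}q(y)\le\nu\alpha+(1-\nu)\eta\le\eta.\tag{12}$$

List the agents outside $T$ as $y_1,y_2,\dots$ in nonincreasing order of $q$. By (12), the numbers

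$$1+\frac{j-1}h+s+q(y_j),\qquad j=1,\dots,h,$$

have mean less than $1+\frac12+s+\eta=\frac52$. Take the first $j$ for which the number is at most $\frac52$, and let $Y=\{y_1,\dots,y_{j-1}\}$. Then $c:=\|Y\|<1$ and (11) holds.

For $i<j$ we have $q(y_i)>\frac12+\eta-\frac{i-1}h$. Summing and using (12),

$$\tfrac12c(1-c)+c\eta\le\nu\alpha+(1-\nu)\eta.$$

If $\nu+c\le1$, then (10) is clear. Otherwise

$$\tfrac12c(1-c)\le\nu\alpha-(\nu+c-1)\eta\le(1-c)\alpha.$$

Hence $c\le2\alpha\le\alpha+\frac12$, and $\nu+(1-\alpha)+c\le\frac52$. qed

Let $Q=T\cup Z\cup Y$, so that $|Q|\le2h$. Repeating the construction with $\Delta-z$ in place of $z$ gives sets $B'$ and $Q'$. Since $\Delta>\frac54$, we have $B'\subseteq T$, and symmetrically $B\subseteq Q'$. This reflection reverses ordered pairs and preserves their loads.

### 4.3 The first time interval

Call $(x,y)$ *permitted* if it is aligned and satisfies both

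$$x\in B\Rightarrow y\in Q,\qquad y\in B'\Rightarrow x\in Q'.$$

By (9) and symmetry, an agent is the first member of at most $2h$ permitted pairs, and the second member of at most $2h$.

**Lemma 7.** *If an initial link has $r_{xy}\ge1$ and $\xi_y\ge\xi_x$ at a time $t\le\tau$, then $(x,y)$ is permitted. Consequently, (5) holds on $[0,\tau]$.*

*Proof.* Suppose the claim first fails at time $\bar t>0$, for $(x,y)$. Then (5) holds before $\bar t$, and $(x,y)$ is aligned by Lemma 5. By symmetry, assume $x\in B$ and $y\notin Q$.

Since the pair is an aligned initial link, $|d(0)-e|^2<2\gamma$. By (6), the component of $d(\bar t)$ orthogonal to $e$ is at most $2\theta$. So just before $\bar t$ we have $\xi_y>\xi_x$ and $r_{xy}<1$. We bound the load at these times.

Let $A=H_x^0\cup Z\cup Y$. It contains $Q$, and $\|A\|\le1+\theta+\|Y\|$. As $z_x\le\theta$, agent $x$ is not the second member of any aligned pair. Hence $H_x\subseteq A$.

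The total contribution of $k\in A$ to $h\Phi$ is one of $0$, $\xi_k-\xi_x$, $\xi_y-\xi_k$ and $\xi_y-\xi_x$. By (7), it is at most $1+2\theta$, plus $\omega(z_k-1)$ if $k\in T$.

An agent $l\notin A$ contributes positively only if $l\in H_y$ and $\xi_l<\xi_y$. Such an $l$ lies in $H_y^0$. Otherwise $(l,y)$ would be permitted, and (9) would give $l\in B$, forcing $y\in Q$. So at time $0$, agent $l$ is linked to $x$ but not to $y$. It follows that

$$(p_l(0)-p_x(0))\cdot d(0)<\tfrac12|d(0)|^2<\tfrac12.$$

Therefore $z_l<z_x+\frac12+\sqrt2\,\theta$, and $l\in L$. By (7), its contribution is at most $1-\omega z_l+2\theta$.

Adding these bounds and applying (11),

$$\Phi(x,y)\le(1+\theta+\|Y\|)(1+2\theta)+\omega s+\frac1h\sum_{l\in L\cap H_y^0}(1-\omega z_l)+2\theta\le\tfrac52+11\theta.$$

By Lemma 4, $r_{xy}$ cannot reach $1$ at time $\bar t$, a contradiction. qed

### 4.4 Convergence to a complete graph

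Let $\Gamma(t)$ be the set of ordered pairs with $r_{xy}\ge1$ and $\xi_y\ge\xi_x$. For $t\ge\tau$, as long as (5) holds, (6) shows that all distances are at most $1+\theta$ and all components of $d$ orthogonal to $e$ are at most $\theta$. In particular, pairs of $\Gamma(t)$ have $\xi_y-\xi_x>\frac12$.

If $\Gamma(t)$ is contained in a directed graph $\mathcal G$, then

$$\Phi(x,y)\le(1+\theta)\,W_{\mathcal G}(x,y),\qquad W_{\mathcal G}(x,y):=\frac{\operatorname{out}_{\mathcal G}(x)+\operatorname{in}_{\mathcal G}(y)}h.\tag{13}$$

Define the decreasing sequence

$$\mathcal G_1=\Gamma(\tau)\cup\mathcal G_2,\qquad\mathcal G_2=(B\times Q)\cup(Q'\times B'),\qquad\mathcal G_3=B\times B',\qquad\mathcal G_4=\emptyset.$$

**Lemma 8.** *Every total degree in $\mathcal G_1$ is at most $5h$. For $i=1,2,3$, every pair outside $\mathcal G_{i+1}$ has $W_{\mathcal G_i}\le\frac52+4\theta$.*

*Proof.* The pairs of $\Gamma(\tau)$ are aligned, by Lemma 5. In $\mathcal G_1$, the out-neighbors of $x\notin B$ thus lie in $V^+$, so $\operatorname{out}(x)\le h$. By Lemma 7, those of $x\in B$ lie in $H_x^0\cup Z\cup Y$, so $\operatorname{out}(x)\le(1+\theta+\|Y\|)h$. Symmetric bounds hold for in-degrees. Since $B\cap B'=\emptyset$, the degree claim follows.

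If $x\notin B$ and $y\notin B'$, then $W\le2$ in all three graphs. By symmetry, it remains to treat $x\in B$.

- For $i=1$ we have $y\notin Q$, hence $y\notin B'$. The in-neighbors of $y$ come from $\Gamma(\tau)$. They lie in $B\subseteq L$ by (9), and in $H_y^0$ by Lemma 7. Now (11) with $\omega=0$ gives the bound.
- For $i=2$ we have $y\notin B'$. Then $W\le\|Q\|+\|B\|\le\frac52+\theta$ by (10).
- For $i=3$ we have $W\le\|B'\|+\|B\|\le2$. qed

*Proof of Theorem 5.* Suppose $\Gamma\subseteq\mathcal G_i$ at some time from $\tau$ on, where $i\le3$. While this inclusion holds, so does (5). By (13) and Lemmas 4 and 8, every pair outside $\mathcal G_{i+1}$ then obeys (8) whenever $\xi_y>\xi_x$. No such pair can enter $\Gamma$, so the inclusion persists.

A pair outside $\mathcal G_{i+1}$ that is already in $\Gamma$ has $r\le1+\theta$. By (8), it stays there for at most

$$\ln\Big(1+\frac{4\theta}{\varepsilon\beta}\Big)<\ln\frac1\beta.$$

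Thus $\Gamma\subseteq\mathcal G_{i+1}$ after a further time $\ln(1/\beta)$.

We have $\Gamma(\tau)\subseteq\mathcal G_1$ and $\tau\le\ln(1/\beta)$. After three such steps $\Gamma$ is empty. So the graph is complete by time $4\ln(1/\beta)$, and by (5) it was connected throughout.

In the original units, that time is $\frac4n\ln\frac nh$. From then on, (2) gives $\dot D\le|u|-nD$ for any direction of $u$. Since $|u|<n$, the graph stays complete. qed

## 5 Summary and directions for future research

With uniform influence, $h\ge2$ and $n\ge3h-1$, the exact speed limit for keeping all links is $(n-3h+2)R$.

For connectedness, let $U^*(n,h)$ be the supremum of the speed bounds that keep every swarm of deficiency at most $h$ connected, under uniform influence, a fixed broadcast direction and arbitrary leaders. For $h\ge2$ and $h/n$ below an absolute constant, Theorems 4 and 5 give

$$n-\tfrac52h-O\big(h\,(h/n)^{1/4}\big)\ \le\ \frac{U^*(n,h)}R\ \le\ n-5\lfloor h/2\rfloor+1.$$

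Hence $U^*(n,h)=\big(n-(\frac52+o(1))h\big)R$ as $h\to\infty$ and $h/n\to0$.

Three questions remain open.

1. If the direction may change arbitrarily during the short initial interval, our results place the constant for connectedness only between $5/2$ and $3$.
2. We have not determined the limit for connectedness under scaled influence.
3. For uniform influence and $u=0$, Theorem 1 and the example of Section 3.2 place the critical asymptotic ratio $h/n$ between $1/3$ and $4/9$.

## Appendix A Coordinates for the avalanche

*Proof of Lemma 3.* Put $J=M^{2m}$ and $\Lambda=J^{m+1}$. For $1\le i,j\le m$ define

$$\ell_j=J^{j+1}/M,\qquad\ell_{m+j}=\Lambda M^{2j},\qquad s_i=M^{2(m-i)+1},$$

and let $s_0=0$. Consecutive scales have ratio at least $M^2$. Place $x_i$ and $y\in S$ at

$$p_{x_i}=\Big(\tfrac12\varphi^2\big(s_i^2-s_iJ^{i+1}\big),\ -\varphi s_i\Big),\qquad p_y=\Big(1+\varphi^2\big(A_y-\tfrac12v_y^2\big),\ \varphi v_y\Big),$$

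with these parameters:

| agent | $v_y$ | $A_y$ |
|---|---|---|
| $y_j$, $j\le m$ | $-J^j$ | $-1$ |
| $y_j$, $m<j<2m$ | $\Lambda$ | $-\ell_j$ |
| $y_{2m}$ | $-M^2\ell_{2m}$ | $-1$ |
| $y\in K$ | $-M^2\ell_{2m}$ | $M\ell_{2m}$ |

Expanding the distance gives

$$E(x_i,y)=A_y+s_i\big(v_y+\tfrac12J^{i+1}\big).$$

For $i=0$ this is $A_y$, and the claims can be read from the table. Let $i\ge1$, so that $M\le s_i\le J/M$.

- If $j\le i$, then $E(x_i,y_j)\ge-1+MJ^{i+1}/4\ge M\ell_i/2$.
- If $i<j\le m$, then $-\ell_j\le-s_iJ^j\le E(x_i,y_j)<0$.
- If $m<j<2m$, then $E(x_i,y_j)+\ell_j$ lies between $s_i\Lambda$ and $\frac32s_i\Lambda$. For $j\le2m-i$ we have $s_i\Lambda=M\ell_{2m-i}\ge M\ell_j$, which gives b). For $j>2m-i$ we have $\ell_j\ge Ms_i\Lambda$, so $E<0$.
- For $y_{2m}$ and for $K$, we have $E\le M\ell_{2m}-s_i(M^2\ell_{2m}-\Lambda/2)<0$. qed
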